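# A Short Proof of Model-Independent Leader Tracking for Euler-Lagrange Agents on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Anderson and Yu showed that a discontinuous model-independent algorithm makes a directed network of Euler-Lagrange agents track a moving leader semi-globally and exponentially fast. We give a short, self-contained proof of their theorem. The setting is theirs. The agent dynamics and disturbances obey standard bounds, the leader has bounded velocity and acceleration, and the initial errors have a known bound. The sensing graph has a spanning tree rooted at the leader, and a distributed observer converges in finite time. The proof takes the maximum of two quadratic quantities and derives one scalar differential inequality, which gives both boundedness and exponential convergence. The gain conditions reduce to two explicit inequalities. We also reprove the observer's convergence, correcting its printed gain threshold. The same argument covers a continuous approximation of the algorithm and, with a larger gain, switching among finitely many such graphs with any prescribed positive dwell time.

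**Index Terms:** model-independent, Euler-Lagrange agent, directed graph, leader tracking, max-type Lyapunov function

## I. Introduction

Networks of robotic arms, spacecraft and other mechanical systems are commonly modelled as Euler-Lagrange agents that interact over a graph. In the leader tracking problem, all agents must converge to a trajectory that only some of them observe. The problem is harder on directed graphs, where the coupling is not symmetric.

Existing algorithms can be grouped by what an agent must know about itself. *Model-dependent* algorithms such as [2] use its equation of motion. *Adaptive* algorithms such as [3] use the form of that equation and estimate its parameters. *Model-independent* algorithms use neither. On undirected networks they were developed for consensus in [4] and for tracking in [5]. Directed networks were treated by Ye, Anderson and Yu, first in [6] and then in [1], whose main result [1, Theorem 2] is our subject.

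### A. Motivation for a New Proof

The proof in [1] uses a Lyapunov-like function with a position-velocity cross term, and confines it between two other quadratic forms using Schur complements. The derivative is bounded by cubic polynomials, whose signs are settled in two auxiliary results. The argument also needs two rounds of a priori bounds, six successive thresholds for one gain, and a case analysis of trajectories moving between two regions. The same auxiliary results appear in [7]. We know of no simpler proof of the theorem in the literature.

### B. Contributions of This Paper

We remove all of these steps. In terms of a sliding variable $s$, the closed loop consists of a damped equation for $s$ and a stable first-order filter from $s$ to the scaled position error $z$. We measure the state by the *larger* of the weighted kinetic energy of $s$ and $\|z\|^2/4$. If the second is larger, the filter makes it decay. If the first is larger, it controls every error term, and the network damping makes it decay. The only results quoted without proof are the Perron-Frobenius theorem and the existence and continuation of solutions.

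The theorem keeps its strength. The gains do not depend on the observer's initial error or convergence time. The signum gain does not depend on the initial conditions, and the rate is explicit. The statement in [1] leaves its gain inequalities to the proof, and Remark 1 compares them with ours. One constant in [1] must be corrected: the observer gain has to exceed $k_q/\sqrt n$, not $k_q/n$. Remark 3 shows that the theorem fails with the printed value.

The individual tools are known. The sliding variable and its energy identity are taken from Slotine and Li [8], and were used for networks in [2], [3]. Semi-global domination of robot dynamics by linear feedback appears in [9]. Taking a maximum of Lyapunov functions is the small-gain construction of Jiang, Mareels and Wang [10]. Our graph weights are those of [11, Lemma 4]. The observer and its convergence theorem are due to Cao, Ren and Meng [12], and following the largest state is a familiar method for signum protocols; see, e.g., [13]. Dwell-time clocks like the one in Section IV are also standard; see, e.g., [14]. Our contribution is to combine these tools into a short proof of the theorem of [1].

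Section II gives the background and the problem. Section III proves the main theorem, Section IV treats switching graphs, and Section V concludes.

## II. Background and Problem Statement

### A. Mathematical Notation and Maxima of Functions

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For $x_1,\dots,x_n\in\mathbb R^p$, the stacked vector is $x$. The function $\operatorname{sgn}$ acts on each entry, and $\operatorname{sgn}(0)$ may be any number in $[-1,1]$. Thus, for $y\in\mathbb R^p$,
$$\|\operatorname{sgn}(y)\|\le\sqrt p,\qquad y^\top\operatorname{sgn}(y)\ge\|y\|.$$

A *solution* is a locally absolutely continuous state trajectory that satisfies the equations almost everywhere (a.e.) under this convention. This includes all Filippov solutions. Our right-hand sides are locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. For such inclusions, solutions exist locally and can be continued for as long as they remain bounded [15, §7].

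**Lemma 1.** *The maximum $f$ of finitely many locally absolutely continuous functions $f_i(t)$ is locally absolutely continuous. For a.e. $t$, we have $\dot f(t)=\dot f_i(t)$ for every $i$ with $f_i(t)=f(t)$.*

*Proof.* The first claim holds because $\max$ is Lipschitz. At a.e. $t$, all the functions are differentiable. If $f_i(t)=f(t)$, then $f-f_i\ge0$ has a minimum at $t$, so its derivative vanishes there. ∎

### B. Graph Theory

Graphs have nodes $0,1,\dots,n$ and weights $a_{ij}\ge0$. A positive weight $a_{ij}$ is an edge from $j$ to $i$, along which $i$ receives information. Node $0$ is the leader and has no incoming edges. We call the graph *rooted* if it contains a directed spanning tree with root $0$, that is, if every node can be reached from $0$ by a directed path.

**Lemma 2.** *For a rooted graph there are $\gamma_1,\dots,\gamma_n\ge1$ and $\lambda>0$ such that, for all $s_1,\dots,s_n\in\mathbb R^p$ and $s_0=0$,*
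$$2\sum_{i=1}^n\sum_{j=0}^n\gamma_i a_{ij}\,s_i^\top(s_i-s_j)\ \ge\ \lambda\sum_{i=1}^n\gamma_i\|s_i\|^2.\tag{1}$$

*Proof.* For this proof only, set $a_{0j}=1$ for all $j\ge1$. The enlarged graph is strongly connected. If $\mathcal L$ is its Laplacian, then $I-\varepsilon\mathcal L$ is an irreducible stochastic matrix for small $\varepsilon>0$. By the Perron-Frobenius theorem it has a positive left fixed vector $(\gamma_0,\dots,\gamma_n)$, which we scale so that all entries are at least $1$. Hence
$$\sum_{i,j=0}^n\gamma_ia_{ij}(f_i-f_j)=0\qquad\text{for all real }f_0,\dots,f_n.$$
Take $f_i=\|s_i\|^2$. The terms with $i=0$ sum to $-\gamma_0\|s\|^2$, so the others sum to $\gamma_0\|s\|^2$. Since $2s_i^\top(s_i-s_j)\ge f_i-f_j$, inequality (1) holds with $\lambda=\gamma_0/\max_{i\ge1}\gamma_i$. ∎

We write $\bar\gamma=\max_{i\ge1}\gamma_i$.

### C. Euler-Lagrange Systems

Follower $i\in\{1,\dots,n\}$ has coordinates $q_i\in\mathbb R^p$, input $\tau_i$ and dynamics
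$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+\zeta_i(t)=\tau_i.\tag{2}$$
As usual, $M_i$ is continuously differentiable, $C_i$ and $g_i$ are continuous, and the disturbance $\zeta_i$ is measurable. The following properties from [1] are assumed throughout, with positive constants:

- **P1.** $M_i$ is symmetric and $k_mI\le M_i\le k_MI$.
- **P2.** $\dot M_i=C_i+C_i^\top$.
- **P3.** $\|C_i\|\le k_C\|\dot q_i\|$, $\|g_i\|\le k_g$ and $\|\zeta_i\|\le k_\zeta$.

### D. Problem Statement

Let $q_0(t)$ be the leader's trajectory and put $\tilde q_i=q_i-q_0$. Leader tracking means that $\tilde q\to0$ and $\dot{\tilde q}\to0$.

**Assumption 1.** The trajectory $q_0$ is $C^2$, with $\|\dot q_0\|\le\nu_1$ and $\|\ddot q_0\|\le\nu_2$.

**Assumption 2.** We have $\|\tilde q(0)\|\le k_a$ and $\|\dot{\tilde q}(0)\|\le k_b$, where $k_a,k_b>0$ are known and may be arbitrarily large.

In the notation of [1], $\nu_1=k_p/\sqrt n$ and $\nu_2=k_q/\sqrt n$. Assumption 2 is stated in the form in which [1] uses it. Bounds on the initial states of the leader and followers give such constants by the triangle inequality.

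The followers sense relative positions and velocities over a graph $\mathcal G_A$ with weights $a_{ij}$, which is fixed until Section IV. They exchange estimates over a possibly different graph $\mathcal G_B(t)$ with measurable weights $b_{ij}(t)$.

## III. Leader Tracking on Fixed Directed Networks

### A. Finite-Time Distributed Observer

With $\hat r_0=q_0$ and $\hat v_0=\dot q_0$, the followers run the observer of [12]:
$$\begin{aligned}\dot{\hat r}_i&=\hat v_i-\omega_1\operatorname{sgn}\Big(\sum_{j=0}^n b_{ij}(t)(\hat r_i-\hat r_j)\Big),\\ \dot{\hat v}_i&=-\omega_2\operatorname{sgn}\Big(\sum_{j=0}^n b_{ij}(t)(\hat v_i-\hat v_j)\Big).\end{aligned}\tag{3}$$
This system does not involve the followers' states. Its solutions exist for all time because the signum terms are bounded.

**Theorem 1.** *Suppose that Assumption 1 holds, $\mathcal G_B(t)$ is rooted for every $t$, $\omega_1>0$ and $\omega_2>\nu_2$. Then for each solution of (3) there is a finite $T_1\ge0$ such that*
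$$\hat r_i(t)=q_0(t),\quad \hat v_i(t)=\dot q_0(t)\qquad\text{for all }i\text{ and all }t\ge T_1.\tag{4}$$

*Proof.* Fix a coordinate, and let $u_i$ be that coordinate of $\hat v_i-\dot q_0$. Then $u_0=0$, so $U=\max_{0\le i\le n}u_i$ is nonnegative.

Suppose $U(t)>0$. Follow a path in $\mathcal G_B(t)$ from node $0$ to a node attaining the maximum, and let $i$ be the first node on the path with $u_i=U$. Its predecessor has a smaller value, so $\sum_jb_{ij}(u_i-u_j)>0$. By Lemma 1,
$$\dot U=\dot u_i\le-(\omega_2-\nu_2)\qquad\text{for a.e. }t\text{ with }U(t)>0.$$
Hence $U$ reaches zero in finite time and stays there. The same holds for $\max_i(-u_i)$, so the velocity estimates become exact.

From then on, the argument applies to each coordinate of $\hat r_i-q_0$, with $\omega_1$ in place of $\omega_2-\nu_2$. ∎

### B. Model-Independent Control Law

The algorithm of [1], with gains $\mu,\eta,\beta>0$, is
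$$\begin{aligned}\tau_i&=-\eta\sum_{j=0}^na_{ij}\big((q_i-q_j)+\mu(\dot q_i-\dot q_j)\big)-\beta\sigma_i,\\ \sigma_i&=\operatorname{sgn}\big((q_i-\hat r_i)+\mu(\dot q_i-\hat v_i)\big).\end{aligned}\tag{5}$$
Put $z_i=\tilde q_i/\mu$ and $s_i=\dot{\tilde q}_i+z_i$, so that $s_0=0$ and
$$\mu\dot z=\dot{\tilde q}=s-z.\tag{6}$$
Substituting $\dot q_i=s_i+(\dot q_0-z_i)$ and (5) into (2) gives
$$M_i\dot s_i+C_is_i=-\eta\mu\sum_{j=0}^na_{ij}(s_i-s_j)-\beta\sigma_i-d_i,\tag{7}$$
where
$$d_i=M_i(\ddot q_0-\dot{\tilde q}_i/\mu)+C_i(\dot q_0-z_i)+g_i+\zeta_i.$$
We need only two facts about $\sigma_i$. At all times, $\|\sigma_i\|\le\sqrt p$. For $t\ge T_1$, (4) gives $\sigma_i=\operatorname{sgn}(\mu s_i)$, so $s_i^\top\sigma_i\ge\|s_i\|$.

### C. An Upper Bound Using Initial Conditions

Let $\mathcal G_A$ be rooted, and take $\gamma_i$ and $\lambda$ from Lemma 2. Define
$$W=\frac1{k_m}\sum_{i=1}^n\gamma_i\,s_i^\top M_is_i,\qquad V=\max\Big\{W,\ \frac{\|z\|^2}4\Big\},\qquad\rho=\sqrt V.$$
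By P1, $\|s\|^2\le W\le c^2\|s\|^2$, where $c=\sqrt{\bar\gamma k_M/k_m}\ge1$. Together with (6), this gives
$$\|s\|\le\rho,\qquad\|z\|\le2\rho,\qquad\|\dot{\tilde q}\|\le3\rho.\tag{8}$$
We measure the tracking error by $E=\|\tilde q\|/\mu+\|\dot{\tilde q}\|$. Since $\|s\|$ and $\|z\|$ are both at most $E$,
$$E/5\le\rho\le cE.\tag{9}$$
Fix any $R\ge c\,(k_a/\mu+k_b)$. Assumption 2 then gives $\rho(0)\le R$.

### D. Stability Proof

The gain conditions use three constants, none of which depends on $\eta$:
$$\beta_0=k_g+k_\zeta+k_M\nu_2+k_C\nu_1^2,$$
$$\ell=\frac{3k_M}\mu+5k_C\nu_1+12k_CR,\qquad K=\ell+\frac{2\sqrt p\,\beta}R.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let (4) hold for some finite $T_1$, as it does under the conditions of Theorem 1. Suppose that 1) $\mathcal G_A$ is rooted, and 2) the gains satisfy*
$$\beta\ge\beta_0,\qquad\eta\mu\ge\frac{k_M}\lambda\Big(\frac1\mu+\frac{2n\bar\gamma K}{k_m}\Big).\tag{10}$$
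*Then every solution of (2), (3), (5) extends to all $t\ge0$, and leader tracking is achieved exponentially fast:*
$$E(t)\le5R\,\min\big\{1,\ e^{-(t-T_1)/(2\mu)}\big\}\qquad(t\ge0),\tag{11}$$
$$E(t)\le5c\,e^{-(t-t_0)/(2\mu)}E(t_0)\qquad(t\ge t_0\ge T_1).\tag{12}$$
*Suitable gains exist for every rooted $\mathcal G_A$: given any $\mu>0$ and $\beta\ge\beta_0$, all sufficiently large $\eta$ satisfy (10).*

*Proof.* The last claim holds because the right-hand sides in (10) do not involve $\eta$. The rest has three parts. *Part 1* bounds the terms of (7) other than the coupling, *Part 2* deduces that $V$ decays, and *Part 3* integrates. Statements about derivatives hold for a.e. $t$.

*Part 1:* Put $h_i=-s_i^\top(\beta\sigma_i+d_i)$. We claim that if $\rho\le2R$, and either $t\ge T_1$ or $\rho\ge R$, then
$$h_i\le KV\qquad\text{for all }i.\tag{13}$$
By P1, P3, (8) and $\rho\le2R$,
$$\|d_i\|\le k_M\Big(\nu_2+\frac{3\rho}\mu\Big)+k_C(\nu_1+3\rho)(\nu_1+2\rho)+k_g+k_\zeta\le\beta_0+\ell\rho.$$
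If $t\ge T_1$, the signum term offsets $\beta_0$:
$$h_i\le(\beta_0-\beta+\ell\rho)\|s_i\|\le\ell\rho^2\le KV.$$
If $\rho\ge R$, then whatever the observer's state,
$$h_i\le(\sqrt p\,\beta+\beta_0+\ell\rho)\rho\le\Big(\frac{2\sqrt p\,\beta}R+\ell\Big)\rho^2=KV.$$

*Part 2:* We claim that whenever (13) holds,
$$\dot V\le-V/\mu.\tag{14}$$
By Lemma 1, it suffices to differentiate a term that attains the maximum in $V$.

If $V=\|z\|^2/4$, then $\|z\|=2\rho$, and (6) and (8) give
$$\dot V=\frac{z^\top(s-z)}{2\mu}\le\frac{2\rho^2-4\rho^2}{2\mu}=-\frac V\mu.$$

If $V=W$, then P2, (7) and (1) give
$$k_m\dot W=2\sum_i\gamma_is_i^\top(M_i\dot s_i+C_is_i)\le-\eta\mu\lambda\sum_i\gamma_i\|s_i\|^2+2\sum_i\gamma_ih_i.$$
By P1, $\sum_i\gamma_i\|s_i\|^2\ge k_mW/k_M$. Using (13) and then (10),
$$\dot V\le-\Big(\frac{\eta\mu\lambda}{k_M}-\frac{2n\bar\gamma K}{k_m}\Big)V\le-\frac V\mu.$$

*Part 3:* Recall that $\rho(0)\le R$. If $\rho$ ever exceeded $R$, there would be an interval $[t',t'']$ on which $R\le\rho\le2R$, with $\rho(t')=R<\rho(t'')$. By Parts 1 and 2, $V$ decreases on such an interval, a contradiction. So $\rho\le R$ throughout. The state is therefore bounded on bounded time intervals, and the solution extends to all $t\ge0$.

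Parts 1 and 2 now give (14) on all of $[T_1,\infty)$. Hence $\rho(t)\le e^{-(t-t_0)/(2\mu)}\rho(t_0)$ for $t\ge t_0\ge T_1$. With $\rho\le R$ and (9), this proves (11) and (12). ∎

**Remark 1 (Designing the gains).** Choose $\mu$ for the desired rate, choose $\beta\ge\beta_0$, fix $R$, and read $\eta$ from (10). With $R$ and $\beta$ fixed, increasing $\mu$ or $\eta$ preserves all the conditions. One may also fix any $\eta>0$, for instance $\eta=1$ as in [6], and take $\mu$ large.

In [1], $\mu$ must exceed a graph-dependent threshold, and $\beta$ must exceed $(k_g+k_\zeta+k_Mk_q+k_Ck_p^2)/\underline\gamma$ for a graph constant $\underline\gamma\le1$. Our $\beta_0$ is no larger and does not depend on the graph. We make no numerical comparison between the two requirements on $\eta$.

**Remark 2 (Robustness).** The proof that $\rho\le R$ does not use (4). Thus $E\le5R$ even if $\mathcal G_B$ is disconnected forever. By contrast, an estimate proportional to the tracking error, such as (12), cannot in general start before $T_1$. A wrong estimate can push the followers off the leader's trajectory even when they start on it.

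**Remark 3 (The observer gain).** The condition printed in [1] is $\omega_2>k_q/n$, whereas Theorem 1 has $\omega_2>k_q/\sqrt n$. The proof of [1, Theorem 2] uses this condition only to obtain (4), which is our hypothesis. The following example shows that the printed condition ensures neither (4) nor tracking.

Take $n=2$, $p=1$, $M_i=1$, $C_i=g_i=\zeta_i=0$ and $q_0=\sin t$, so that $k_q=\sqrt2$. Let both graphs be stars centred at the leader. Take $\omega_2=0.8>k_q/n$ and $\hat v_i(0)=0$, so that $|\hat v_i|\le1$ for all time. Put $u=\hat r_1-q_0$ and $w=\hat v_1-\dot q_0$. Since $|\dot{\hat v}_1|\le0.8$, we have $w\not\to0$.

Suppose tracking were achieved with some $\beta>1$, as the inequality of [1] requires. Then the Lipschitz function $y=u+\mu w$ must tend to zero. Otherwise $\sigma_1$ would be constantly $1$ or constantly $-1$ on arbitrarily late intervals of a fixed length. On these intervals $\ddot{\tilde q}_1=-\beta\sigma_1+\sin t+o(1)$ keeps its sign and is bounded away from zero, contradicting $\dot{\tilde q}_1\to0$. Now $y\to0$ and $\dot u=(y-u)/\mu-\omega_1\operatorname{sgn}(u)$ force $u\to0$. Hence $w\to0$, a contradiction.

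### E. Practical Tracking by Approximating the Signum Function

To avoid chattering, [1] also replaces $\operatorname{sgn}(y)$ in (5) by $y/(\|y\|+\epsilon)$, where $\epsilon>0$.

**Corollary 1.** *With this replacement and the hypotheses of Theorem 2, $E(t)\le5R$ for all $t\ge0$, and*
$$\limsup_{t\to\infty}E(t)\le5\sqrt{\epsilon R/(2\mu)}.$$

*Proof.* We still have $\|\sigma_i\|\le\sqrt p$, so $\rho\le R$ as before. For $t\ge T_1$,
$$s_i^\top\sigma_i=\frac{\mu\|s_i\|^2}{\mu\|s_i\|+\epsilon}\ge\|s_i\|-\frac\epsilon\mu,$$
so $h_i\le\ell V+\beta\epsilon/\mu$. Thus (13), and with it (14), holds whenever $t\ge T_1$ and $V\ge\epsilon R/(2\mu)$. It follows that $\limsup V\le\epsilon R/(2\mu)$, and (9) completes the proof. ∎

## IV. Leader Tracking on Dynamic Networks

Now let $\mathcal G_A(t)$ switch within a finite family of rooted graphs, at times $t_1<t_2<\cdots$ with $t_{m+1}-t_m\ge\pi_d>0$. In [1], the dwell time $\pi_d$ must exceed a bound computed from the gains. Here any $\pi_d>0$ may be prescribed, at the cost of one more term in the gain condition.

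Apply Lemma 2 to each graph in the family. Let $\lambda$ be the smallest of the resulting constants, and let $\kappa\ge1$ be the largest of all the weights $\gamma_1,\dots,\gamma_n$. Define $c$, $R$ and $K$ as before, but with $\bar\gamma=\kappa^2$.

**Theorem 3.** *Let Assumptions 1 and 2 and (4) hold, and let $\mathcal G_A(t)$ switch as above. If*
$$\beta\ge\beta_0,\qquad\eta\mu\ge\frac{k_M}\lambda\Big(\frac1\mu+\frac{2n\bar\gamma K}{k_m}+\frac{\ln\kappa}{\pi_d}\Big),\tag{15}$$
*then every solution of (2), (3), (5) extends to all $t\ge0$ and satisfies (11) and (12).*

*Proof.* Set $\phi(t)=\kappa$ before $t_1$. From each $t_m$ until the next switch, set
$$\phi(t)=\kappa^{\min\{1,\,(t-t_m)/\pi_d\}}.$$
Define $W$ with the weights $\phi(t)\gamma_i$, where the $\gamma_i$ belong to the current graph. These weights lie in $[1,\bar\gamma]$ and satisfy (1), so (8), (9) and Part 1 are unchanged.

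Between switches, $\dot W$ acquires the extra term $(\dot\phi/\phi)W\le(\ln\kappa/\pi_d)W$. Condition (15) absorbs it, so Part 2 holds. Every weight is at least $\kappa$ just before a switch and at most $\kappa$ at the switch, so $V$ can only jump downwards. Part 3 therefore applies on the successive intervals. ∎

## V. Conclusion

We have reproved the leader tracking theorem of Ye, Anderson and Yu for the same algorithm and in the same setting, with the observer threshold corrected. Using the larger of a weighted kinetic energy and a squared position error reduces the analysis to the inequality $\dot V\le-V/\mu$. This inequality bounds the errors before the observer converges and gives exponential decay afterwards. Small changes extend it to the continuous controller and to finite families of rooted graphs with a positive dwell time.
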